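# Hybrid steepest-descent methods with nonsummable weights for systems of variational inequalities and hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liou, Wen and Lo solved a hierarchical variational inequality by implicit and explicit hybrid steepest-descent methods. These methods use a growing product of relaxed nonexpansive mappings with summable weights. We work in strictly convex, uniformly smooth Banach spaces and remove summability under a rotundity condition. The condition holds if the space is uniformly convex or has a weakly sequentially continuous duality mapping. The weights may then be arbitrary numbers in $(0,1)$. We also allow any fixed order of the factors, and determine exactly which orders and weights guarantee strong convergence throughout this class of spaces, for all vanishing nonsummable step sizes. Every other choice fails in $\ell^2$ for suitable step sizes and projections onto half-spaces. For summable weights, every order works without the rotundity condition.

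*Keywords:* System of variational inequalities, nonexpansive mapping, infinite product, hybrid steepest-descent method, strong convergence.

*2020 MSC:* 47H09, 47J20, 47J25.

## 1. Introduction and formulations

Let $X$ be a real smooth Banach space with normalized duality mapping $j$, and let $C\subset X$ be nonempty, closed and convex. A mapping is *nonexpansive* if it is $1$-Lipschitz. It is *averaged* if it equals $(1-\theta)I+\theta T$ with $T$ nonexpansive and $0<\theta<1$. We write $\mathrm{Fix}(T)$ for the fixed point set of $T$ and $\mathbb N=\{1,2,\dots\}$.

Given $A,B:X\to X$ and $\lambda,\mu>0$, the general system of variational inequalities (GSVI) asks for $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
\langle \lambda Ay^*+x^*-y^*,\,j(x-x^*)\rangle\ge0, & \forall x\in C,\\
\langle \mu Bx^*+y^*-x^*,\,j(x-y^*)\rangle\ge0, & \forall x\in C.
\end{cases}\tag{1.1}
$$

Suppose that $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$. By Yao et al. [18], the first components of the solutions of (1.1) are the fixed points of

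$$G:=\Pi_C(I-\lambda A)\Pi_C(I-\mu B).$$

Let $T_i:C\to C$, $i\in\mathbb N$, be nonexpansive, and put $\mathcal F:=\mathrm{Fix}(G)\cap\bigcap_i\mathrm{Fix}(T_i)$. The hierarchical variational inequality (HVI) for $F:X\to X$ asks for $x^*\in\mathcal F$ with

$$\langle Fx^*,j(x-x^*)\rangle\ge0,\qquad\forall x\in\mathcal F.\tag{1.2}$$

**Special case 1.** If $A=B=0$ and $C=X$ is a Hilbert space, (1.2) is the problem for which Yamada [17] designed the hybrid steepest-descent method, originally for finitely many $T_i$.

**Special case 2.** If $A=B=0$ and $C=X$ is a Banach space, (1.2) is the problem of Buong and Phuong [6]. They treated the infinite family through the products

$$T^1T^2\cdots T^k,\qquad T^i:=(1-\alpha_i)I+\alpha_iT_i,\quad 0<\alpha_i<1,\tag{1.3}$$

under the condition

$$\sum_{i=1}^\infty\alpha_i<\infty.\tag{1.4}$$

Ceng, Liou, Wen and Lo [7] solved the full problem (1.2) with the same products and the same condition. Condition (1.4) makes the products converge, and their proofs rest on the limit mapping. It also forces the late constraints to enter very weakly, and it excludes the basic choice $\alpha_i=1/2$.

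Our aim is to find what must replace (1.4). We work in strictly convex, uniformly smooth spaces, with $F$ Lipschitz and strongly accretive, and we let the factors act in any fixed order. For nonsummable weights we assume a rotundity condition (R), which is weaker than uniform convexity. The results are as follows.

* Under (R), the strong convergence theorems of [7] hold for arbitrary weights in $(0,1)$ (Corollary 3.8).
* Under (R), they hold more generally whenever the order and the weights satisfy one of two explicit conditions, (A1) or (A2). Under (1.4) they hold for every order, without (R) (Theorems 3.6 and 3.7).
* If (A1) and (A2) both fail, both methods fail on some problem in $\ell^2$, for suitable vanishing nonsummable step sizes (Theorem 3.11).

The order matters. Take $\alpha_i=1/2$, and apply the odd-numbered factors first and the even-numbered ones afterwards. Under (R), convergence is guaranteed if each group is traversed by increasing index. It can fail if each group is traversed by decreasing index, as in (1.3).

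## 2. Preliminaries and algorithms

We use the following standard facts; see, for example, [9]. If $X$ is uniformly smooth, then $X$ is reflexive, $X^*$ is uniformly convex, and $j$ is uniformly continuous on bounded sets. The mapping $j$ is the derivative of $\frac12\|\cdot\|^2$, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle .\tag{2.1}$$

If $Q$ is a sunny nonexpansive retraction onto $D$, then $Qx$ is the unique $z\in D$ such that $\langle x-z,j(y-z)\rangle\le0$ for all $y\in D$. Moreover,

$$\|Qx-Qy\|^2\le\langle x-y,j(Qx-Qy)\rangle .\tag{2.2}$$

The following assumptions are in force from now on.

**(H1)** $X$ is strictly convex and uniformly smooth, $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$, and $I-\lambda A$ and $I-\mu B$ are averaged.

**(H2)** Each $T_i:C\to C$ is nonexpansive, and $\mathcal F\ne\emptyset$.

**(H3)** $F:X\to X$ is Lipschitz and $\delta$-strongly accretive for some $\delta>0$, that is, $\langle Fx-Fy,j(x-y)\rangle\ge\delta\|x-y\|^2$.

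These assumptions cover the setting of [7]. There, $X$ is strictly convex and $2$-uniformly smooth with constant $\kappa$, the mapping $A$ is $\alpha$-inverse-strongly accretive, and $0<\lambda<\alpha/\kappa^2$. Since $I-(\alpha/\kappa^2)A$ is nonexpansive [7, Proposition 2.4], $I-\lambda A$ is averaged. The same applies to $B$. The operator $F$ of [7] is strongly accretive and strictly pseudocontractive, hence Lipschitz [7, Lemma 2.14].

**Lemma 2.1.** *There are $\tau>0$ and $q\in(0,1)$ such that $I-\tau F$ is $q$-Lipschitz. The HVI (1.2) has exactly one solution $x^*$.*

*Proof.* For $x\ne y$, put $u=(x-y)/\|x-y\|$ and $v=(Fx-Fy)/\|x-y\|$. By (2.1), (H3) and the uniform continuity of $j$,

$$\|u-\tau v\|^2\le1-2\tau\langle v,j(u-\tau v)\rangle\le1-\tau\delta$$

for small $\tau>0$, uniformly in $x$ and $y$.

In a strictly convex space, a convex combination with positive coefficients of countably many nonexpansive mappings with a common fixed point fixes only their common fixed points [4]. Thus $\mathcal F=\mathrm{Fix}\big(\frac12G+\sum_i2^{-i-1}T_i\Pi_C\big)$. In a uniformly smooth space, the nonempty fixed point set of a nonexpansive self-mapping of $X$ is the range of a sunny nonexpansive retraction $Q$ [15]. The solutions of (1.2) are therefore the fixed points of the contraction $Q(I-\tau F)$. □

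**Lemma 2.2** ([16]). *Let $\{x_k\}$ and $\{v_k\}$ be bounded sequences in a Banach space with $x_{k+1}=(1-b_k)x_k+b_kv_k$, where $b_k\in[0,1]$ and $0<\liminf b_k\le\limsup b_k<1$. If $\limsup(\|v_{k+1}-v_k\|-\|x_{k+1}-x_k\|)\le0$, then $x_k-v_k\to0$.*

Fix weights $\alpha_i\in(0,1)$ and a strict linear order $\prec$ on $\mathbb N$. List $1,\dots,k$ as $i_1\prec\dots\prec i_k$, and put

$$V_k:=T^{i_k}\cdots T^{i_2}T^{i_1}.$$

Thus $l\prec i$ means that $T^l$ acts before $T^i$. The product (1.3) corresponds to the order $\dots\prec3\prec2\prec1$, and for that order the next two algorithms are those of [7]. Let $\lambda_k\in(0,1]$, $\gamma_k\in(0,1)$ and $\beta_k\in[0,1]$.

**Algorithm 2.3** (implicit). With $\beta_k<1$, determine $x_k\in X$ from

$$y_k=\beta_kx_k+(1-\beta_k)V_kGx_k,\qquad x_k=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)y_k .$$

**Algorithm 2.4** (explicit). Starting from any $x_1\in X$, compute

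$$y_k=\beta_kx_k+(1-\beta_k)V_kGx_k,\qquad x_{k+1}=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)y_k .$$

Put $a_k=\gamma_k\lambda_k$, $b_k=(1-\gamma_k)(1-\beta_k)$ and $S_k=V_kG$. Algorithm 2.4 becomes

$$x_{k+1}=(1-b_k)x_k+b_kS_kx_k-a_kFx_k,\tag{2.3}$$

and Algorithm 2.3 is the same equation with $x_k$ on the left.

Under (1.4) and restrictions on $F$ and on the parameters, [7, Theorem 3.8] shows that the implicit sequence converges to $x^*$ exactly when $\gamma_k\lambda_kFx_k\to0$. For the explicit sequence, [7, Theorem 3.9] gives the criterion $\gamma_kFx_k\to0$, and [7, Theorem 3.11] gives convergence when $\gamma_k\to0$.

Other treatments of infinite families also control the variation of the mappings. Aoyama et al. [2] require $\sum_k\sup_{x\in D}\|S_{k+1}x-S_kx\|<\infty$ for bounded $D$. The results used by Aoyama and Kimura [1] require at least that these suprema tend to zero. The $W$-mappings of Iemoto and Takahashi [11] allow constant weights, but their nested form gives $T_i$ a geometrically small influence. For nonsummable weights, $V_k$ need have none of these properties.

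**Example 2.5.** Let $e_0,e_1,\dots$ be an orthonormal basis of a Hilbert space. Let $T_i$ be the linear isometry that exchanges $e_0$ and $e_i$ and fixes the other basis vectors. For the product (1.3) with $\alpha_i=1/2$, we have $\langle V_{k+1}e_0-V_ke_0,e_{k+1}\rangle=1/2$ for every $k$.

The closest work that dispenses with such a variation condition is that of Aoyama and Toyoda [3], on Halpern and viscosity iterations for strongly nonexpansive sequences in uniformly convex spaces. It takes as a hypothesis a link between approximate fixed points of the sequence and the common fixed point set. Our task is to establish a link of this kind for the products $V_k$, and to find when it breaks down.

We say that $X$ satisfies **condition (R)** if, for all bounded sequences $\{u_k\}$ and $\{v_k\}$,

$$\|j(u_k)-j(v_k)\|\to0\quad\Longrightarrow\quad\|u_k+z\|-\|v_k+z\|\to0\ \text{ for every }z\in X .$$

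**Lemma 2.6.** *Condition (R) holds if $X$ is uniformly convex, or if $j$ is weakly sequentially continuous.*

*Proof.* In the first case $j^{-1}$ is uniformly continuous on bounded sets, so $u_k-v_k\to0$.

In the second case it suffices to consider subsequences with $u_k\rightharpoonup u$ and $v_k\rightharpoonup v$. Then $j(u)=j(v)$, so $u=v$ by strict convexity. By dominated convergence,

$$\|u_k+z\|^2-\|u_k\|^2=2\int_0^1\langle z,j(u_k+tz)\rangle\,dt\to\|u+z\|^2-\|u\|^2 .$$

The same holds for $v_k$, and $\|u_k\|-\|v_k\|\to0$. □

Thus (R) holds in $L^p$ for $1<p<\infty$. It does not imply uniform convexity, even in the setting of [7]. Let $N$ be a $2$-uniformly smooth norm on $\mathbb R^2$ whose unit sphere contains a segment. The $\ell^2$-sum of the planes normed by $(N^2+|\cdot|^2/n)^{1/2}$, $n\in\mathbb N$, is strictly convex and $2$-uniformly smooth, but not uniformly convex. Its duality mapping acts on each plane separately, so it is weakly sequentially continuous.

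## 3. Iterative algorithms and convergence criteria

We first state the condition that replaces (1.4). We then prove convergence of the two algorithms, and finally show in Hilbert space that the condition is necessary.

For $E\subset\mathbb N$, let $\sigma(E)=\sum_{i\in E}\alpha_i$ be its *weight*. We write $E\prec E'$ if every element of $E$ precedes every element of $E'$.

**Definition 3.1.** The pair $(\prec,\{\alpha_i\})$ is *admissible* if at least one of the following holds.

**(A1)** For each $i$, at least one of the sets $\{l:l\prec i\}$ and $\{l:i\prec l\}$ has finite weight.

**(A2)** $\mathbb N$ is the union of finitely many nonempty sets $J_1\prec\dots\prec J_n$ such that $\sigma(\{l\in J_r:l\prec i\})<\infty$ for every $r$ and every $i\in J_r$.

The convergence theorems use the following hypothesis.

**(H4)** Either (1.4) holds, or $X$ satisfies (R) and $(\prec,\{\alpha_i\})$ is admissible.

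In Lemmas 3.2–3.4 and Proposition 3.5, $\mathcal U$ is a free ultrafilter on $\mathbb N$. For bounded sequences we write $u_k\sim v_k$ if $\lim_{\mathcal U}\|j(u_k)-j(v_k)\|=0$. This is an equivalence relation.

**Lemma 3.2.** *Let $\{u_k\}$ and $\{v_k\}$ be bounded, and let $w_k=(1-\theta_k)u_k+\theta_kv_k$, where $\theta_k\in[0,1]$ and $0<\lim_{\mathcal U}\theta_k<1$. If $\lim_{\mathcal U}\|u_k\|\le\rho$, $\lim_{\mathcal U}\|v_k\|\le\rho$ and $\lim_{\mathcal U}\|w_k\|\ge\rho$, then $u_k\sim v_k\sim w_k$.*

*Proof.* We may assume $\rho>0$. Clearly $\lim_{\mathcal U}\|w_k\|=\rho$. In the identity

$$\|w_k\|^2=(1-\theta_k)\langle u_k,j(w_k)\rangle+\theta_k\langle v_k,j(w_k)\rangle,$$

both pairings have limit at most $\rho^2$, so both have limit $\rho^2$. Hence $\lim_{\mathcal U}\|u_k\|=\rho$. Pairing with $u_k$ then gives $\lim_{\mathcal U}\|j(u_k)+j(w_k)\|=2\rho$. Uniform convexity of $X^*$ yields $u_k\sim w_k$. The same argument applies to $v_k$. □

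The next lemma is a dual form of the strong nonexpansiveness of Bruck and Reich [5].

**Lemma 3.3.** *Let $S$ be $G$ or one of the $T^i$. Let $z$ and a bounded sequence $\{u_k\}$ lie in its domain. If $\lim_{\mathcal U}\|Su_k-Sz\|=\lim_{\mathcal U}\|u_k-z\|$, then $u_k-z\sim Su_k-Sz$.*

*Proof.* For an averaged mapping this is immediate from Lemma 3.2. For $S=\Pi_C$, inequality (2.2) shows that the midpoint of $u_k-z$ and $Su_k-Sz$ has norm at least $\|Su_k-Sz\|$, so Lemma 3.2 applies again. If $G$ preserves the limiting distance, so does each of its four nonexpansive factors, and we use the transitivity of $\sim$. □

The *type* of a bounded sequence $\{u_k\}$ is the convex, $1$-Lipschitz function $h(z)=\lim_{\mathcal U}\|u_k-z\|$; the term comes from Krivine and Maurey [13]. Under (R),

$$u_k-x^*\sim v_k-x^*\quad\Longrightarrow\quad\{u_k\}\text{ and }\{v_k\}\text{ have the same type}.\tag{3.1}$$

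To see this, fix $z$ and apply (R) along a subsequence that realizes the three $\mathcal U$-limits involved.

For $s>0$, the function

$$z\mapsto h(z)^2+s\|z-x^*\|^2$$

is continuous, coercive and strictly convex. Let $z_s(h)$ be its unique minimizer on $X$, and $m_s(h)$ its minimum. The point $z_s(h)$ is a penalized version of Edelstein's asymptotic center [8].

**Lemma 3.4.** *Let $\{u_k\}$ be bounded, with type $h$.*

(i) *If $S:X\to X$ is nonexpansive, $Sx^*=x^*$, and $\{Su_k\}$ also has type $h$, then $S$ fixes $z_s(h)$ for every $s>0$.*

(ii) *If $z_s(h)\in\mathcal F$ for every $s>0$, then $\lim_{\mathcal U}\langle Fx^*,j(u_k-x^*)\rangle\ge0$.*

*Proof.* (i) We have $h(Sz)=\lim_{\mathcal U}\|Su_k-Sz\|\le h(z)$ and $\|Sz-x^*\|\le\|z-x^*\|$. So $S$ maps the unique minimizer to a minimizer.

(ii) Write $z_s=z_s(h)$. By the uniform continuity of $j$, the derivative of $h^2$ at $z$ in the direction $v$ is $-2\lim_{\mathcal U}\langle v,j(u_k-z)\rangle$. The optimality condition in the direction $Fx^*$, together with (1.2), gives

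$$\lim_{\mathcal U}\langle Fx^*,j(u_k-z_s)\rangle=s\langle Fx^*,j(z_s-x^*)\rangle\ge0 .$$

Since $s\|z_s-x^*\|^2\le h(x^*)^2$, we have $z_s\to x^*$ as $s\to\infty$. The uniform continuity of $j$ gives the assertion. □

**Proposition 3.5.** *Let $\{x_k\}$ be bounded, and suppose that one of the following holds:*

(a) *(1.4) holds and $\lim_{\mathcal U}\|x_k-S_kx_k\|=0$;*

(b) *$X$ satisfies (R), the pair $(\prec,\{\alpha_i\})$ is admissible, and $x_k-x^*\sim S_kx_k-x^*$.*

*Then $\lim_{\mathcal U}\langle Fx^*,j(x_k-x^*)\rangle\ge0$.*

*Proof.* Let $h$ be the type of $\{x_k\}$, and fix $s>0$. By Lemma 3.4(ii), it suffices to prove that $z:=z_s(h)$ belongs to $\mathcal F$. No factor increases the distance to $x^*$, and

$$\|T^iy-y\|\le2\alpha_i\|y-x^*\|,\qquad y\in C.\tag{3.2}$$

*Case (a).* The product $V_{k+1}$ arises from $V_k$ by inserting one factor. By (3.2),

$$\|S_{k+1}x-S_kx\|\le2\alpha_{k+1}\|x-x^*\|.\tag{3.3}$$

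Hence $S_k$ converges uniformly on bounded sets to a nonexpansive mapping $S$. The sequence $\{Sx_k\}$ has type $h$, so $Sz=z$ by Lemma 3.4(i).

For $k\ge i$, let $v_{k,i}$ be the point to which $T^i$ is applied in the computation of $S_kz$. The argument for (3.3) shows that $v_{k,i}$ converges to some $v_i\in C$ as $k\to\infty$. We have

$$\|z-x^*\|=\|Sz-x^*\|\le\|T^iv_i-x^*\|\le\|v_i-x^*\|\le\|z-x^*\|,$$

so strict convexity gives $T_iv_i=v_i$. By (1.4) and dominated convergence,

$$\sum_{l\le k}\alpha_l\|T_lv_{k,l}-v_{k,l}\|\to0 .$$

This sum bounds both $\|S_kz-Gz\|$ and $\|v_{k,i}-Gz\|$. Thus $z=Gz=v_i$ for every $i$, and $z\in\mathcal F$.

*Case (b).* For an initial segment $E$ of $(\mathbb N,\prec)$, let $x_k^E$ be the point obtained from $Gx_k$ by applying, in order, the factors $T^i$ with $i\in E$ and $i\le k$. Let $h_E$ be the type of $\{x_k^E\}$. Put $\rho=h(x^*)$ and $E_i=\{l:l\prec i\}$.

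By (3.1), $h_{\mathbb N}=h$. Since

$$\|S_kx_k-x^*\|\le\|x_k^E-x^*\|\le\|x_k-x^*\|,$$

we have $h_E(x^*)=\rho$ for every $E$. Lemma 3.3 and (3.1) now give

$$h_\emptyset=h,\qquad h_{E_i\cup\{i\}}=h_{E_i}\quad(i\in\mathbb N).\tag{3.4}$$

Applying Lemma 3.4(i) to $G$ and to $T^i\Pi_C$, we obtain

$$z\in\mathrm{Fix}(G),\qquad z_s(h_{E_i})\in\mathrm{Fix}(T_i)\quad(i\in\mathbb N).\tag{3.5}$$

We claim that, for initial segments $E\subset E'$,

$$\sigma(E'\setminus E)<\infty\quad\Longrightarrow\quad h_E=h_{E'}.\tag{3.6}$$

Given $\varepsilon>0$, remove finitely many indices from $E'\setminus E$ so that the rest has weight less than $\varepsilon$. The rest consists of finitely many order intervals. By (3.2), crossing an interval $J$ changes the type by at most $2\rho\sigma(J)$ at each point. By (3.4), crossing a removed index does not change it. Hence $|h_E-h_{E'}|\le2\rho\varepsilon$, which proves (3.6).

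If (A1) holds, (3.6) shows that each $h_{E_i}$ equals $h_\emptyset$ or $h_{\mathbb N}$. Both are $h$, so (3.5) gives $z\in\mathcal F$.

Suppose that (A2) holds. For $0\le r\le n$, put $L_r=J_1\cup\dots\cup J_r$, $h_r=h_{L_r}$ and $z^r=z_s(h_r)$. Then $h_0=h_n=h$ and $z^0=z$. For $i\in J_r$, (3.6) gives $h_{E_i}=h_{r-1}$. By (3.5), *every* $T_i$ with $i\in J_r$ therefore fixes $z^{r-1}$. Consequently

$$\|x_k^{L_r}-z^{r-1}\|\le\|x_k^{L_{r-1}}-z^{r-1}\|\qquad\text{for every }k,$$

and so

$$m_s(h_r)\le h_r(z^{r-1})^2+s\|z^{r-1}-x^*\|^2\le m_s(h_{r-1}),\qquad1\le r\le n.$$

Since $h_n=h_0$, all these inequalities are equalities. Uniqueness of the minimizer gives $z^r=z^{r-1}$ for each $r$. Thus $z$ is fixed by every $T_i$, and $z\in\mathcal F$. □

We can now prove the convergence theorems.

**Theorem 3.6.** *Assume (H1)–(H4). Then Algorithm 2.3 defines a unique sequence $\{x_k\}$, and*

$$x_k\to x^*\quad\Longleftrightarrow\quad\frac{a_k}{b_k}Fx_k\to0 .$$

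*In particular, $x_k\to x^*$ if $a_k/b_k\to0$. If $\liminf b_k>0$, the criterion is equivalent to $\gamma_k\lambda_kFx_k\to0$.*

*Proof.* With $t_k=a_k/b_k$, the equation for $x_k$ is

$$x_k-S_kx_k+t_kFx_k=0.\tag{3.7}$$

Its solutions are the fixed points of $(\tau S_k+t_k(I-\tau F))/(\tau+t_k)$, which is a contraction by Lemma 2.1. So $x_k$ exists and is unique.

Since $S_k$ is nonexpansive and fixes $x^*$, we have $\langle x_k-S_kx_k,j(x_k-x^*)\rangle\ge0$. Hence $\langle Fx_k,j(x_k-x^*)\rangle\le0$, and (H3) gives

$$\delta\|x_k-x^*\|^2\le-\langle Fx^*,j(x_k-x^*)\rangle .\tag{3.8}$$

In particular, $\{x_k\}$ and $\{Fx_k\}$ are bounded.

If $t_kFx_k\to0$, then $x_k-S_kx_k\to0$, and Proposition 3.5 applies to every free ultrafilter $\mathcal U$. By (3.8), $\lim_{\mathcal U}\|x_k-x^*\|=0$ for every such $\mathcal U$, so $x_k\to x^*$. Conversely, (3.7) gives $\|t_kFx_k\|\le2\|x_k-x^*\|$. □

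**Theorem 3.7.** *Assume (H1)–(H4). Let $\{x_k\}$ be generated by Algorithm 2.4, where*

(C1) $\sum_ka_k=\infty$;

(C2) $0<\liminf b_k\le\limsup b_k<1$.

*Then*

$$x_k\to x^*\quad\Longleftrightarrow\quad\gamma_k\lambda_kFx_k\to0 .$$

*Both statements hold if $\gamma_k\lambda_k\to0$.*

*Proof.* Put $r_k=\|x_k-x^*\|$. We consider only large $k$, so that $b\le b_k\le1-b$ for some $b>0$. If $x_k\to x^*$, then $S_kx_k\to x^*$, and (2.3) gives $a_kFx_k\to0$. Assume from now on that $a_kFx_k\to0$ or $a_k\to0$.

*Step 1: boundedness.* If $a_k\le\tau b$, then

$$x_{k+1}=\Big(1-b_k-\frac{a_k}\tau\Big)x_k+b_kS_kx_k+\frac{a_k}\tau(I-\tau F)x_k$$

is a convex combination. Therefore

$$r_{k+1}\le\Big(1-\frac{a_k(1-q)}\tau\Big)r_k+a_k\|Fx^*\|\le\max\Big\{r_k,\frac{\tau\|Fx^*\|}{1-q}\Big\}.$$

If $a_k\to0$, this covers all large $k$. If $a_kFx_k\to0$, then $Fx_k$ is bounded along the indices with $a_k>\tau b$. Since $\delta r_k\le\|Fx_k-Fx^*\|$ and $r_{k+1}\le r_k+\|a_kFx_k\|$, the numbers $r_{k+1}$ are also bounded along these indices. In both cases $\{x_k\}$ is bounded and $a_kFx_k\to0$.

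*Step 2: if (1.4) holds, then $x_k-S_kx_k\to0$.* Apply Lemma 2.2 with $v_k=S_kx_k-(a_k/b_k)Fx_k$. Its hypothesis follows from (3.3) and Step 1.

*Step 3: convergence.* The selection of indices below is in the spirit of Maingé [14]. Suppose that $\rho:=\limsup r_k>0$. We claim that there are $\eta>0$ and $N$ such that

$$k\ge N,\quad r_{k+1}>\rho-\eta\quad\Longrightarrow\quad\langle Fx_k,j(x_{k+1}-x^*)\rangle\ge\eta .\tag{3.9}$$

Otherwise there is a free ultrafilter $\mathcal U$ with

$$\lim_{\mathcal U}r_{k+1}=\rho,\qquad\lim_{\mathcal U}\langle Fx_k,j(x_{k+1}-x^*)\rangle\le0 .$$

The norms of $x_k-x^*$ and $S_kx_k-x^*$ have $\mathcal U$-limits at most $\rho$. Their convex combination with coefficient $b_k$ is $x_{k+1}-x^*+a_kFx_k$. By Lemma 3.2 and the uniform continuity of $j$,

$$x_k-x^*\sim S_kx_k-x^*\sim x_{k+1}-x^* .$$

In particular $\lim_{\mathcal U}r_k=\rho$. By (H4) and Step 2, Proposition 3.5 applies. Hence

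$$0\ge\lim_{\mathcal U}\langle Fx_k,j(x_k-x^*)\rangle\ge\delta\rho^2+\lim_{\mathcal U}\langle Fx^*,j(x_k-x^*)\rangle\ge\delta\rho^2,$$

a contradiction. This proves (3.9).

By (2.1) and (2.3),

$$r_{k+1}^2\le r_k^2-2a_k\langle Fx_k,j(x_{k+1}-x^*)\rangle .$$

Thus, for $k\ge N$, the inequality $r_{k+1}>\rho-\eta$ implies $r_{k+1}^2\le r_k^2-2\eta a_k$, and hence $r_k>\rho-\eta$. Since $r_{k+1}>\rho-\eta$ holds infinitely often, backward induction shows that it holds for all $k\ge N$. Summing gives $2\eta\sum_{k\ge N}a_k\le r_N^2$, contrary to (C1). □

**Corollary 3.8.** *Theorems 3.8, 3.9 and 3.11 of [7] remain true for arbitrary weights $\alpha_i\in(0,1)$ if the space satisfies (R). This is the case if it is uniformly convex or if $j$ is weakly sequentially continuous.*

*Proof.* In (1.3) only finitely many factors act after any given one, so (A1) holds for all weights. The parameter conditions of [7, Theorem 3.8] imply $\liminf b_k>0$. Those of [7, Theorems 3.9 and 3.11] imply (C1), (C2) and $\liminf\lambda_k>0$. Apply Theorems 3.6 and 3.7 and Lemma 2.6. □

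The first alternative in (H4) recovers these three theorems in their original form.

We turn to necessity. Call a set of infinite weight *ascending* if it can be listed as $d_1\prec d_2\prec\cdots$, and *descending* if it can be listed as $d_1\succ d_2\succ\cdots$.

**Lemma 3.9.** *If $(\prec,\{\alpha_i\})$ is not admissible, then one of the following holds.*

(I) *There are an index $i_0$, a descending set $D$, and an ascending or descending set $D'$, such that $D$ and $D'$ lie on opposite sides of $i_0$.*

(II) *There are an index $i_0$ and ascending sets $D_r$, $r\in\mathbb N$, with $D_1\prec\{i_0\}\prec D_2\prec D_3\prec\cdots$.*

*Proof.* For $E\subset\mathbb N$, consider the initial segment

$$E^-=\{i\in E:\sigma(\{l\in E:l\prec i\})<\infty\}$$

of $E$. If $\sigma(E^-)=\infty$, we can choose finite subsets $K_1\prec K_2\prec\cdots$ of $E^-$, each of weight at least $1$. Their union is ascending. If $\sigma(E^-)<\infty$ and $E\ne E^-$, then the predecessors in $E\setminus E^-$ of any element of $E\setminus E^-$ have infinite weight. Choosing $K_1\succ K_2\succ\cdots$ then gives a descending set. In particular, every set of infinite weight contains an ascending or a descending set.

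Suppose that a descending set $D$ exists. Since (A1) fails, some $i_0$ has infinite weight on both sides. After removing finitely many elements, $D$ lies on one side of $i_0$. The other side contains a set $D'$ as in (I).

Suppose that no descending set exists. Put $M_1=\mathbb N$, $J_r=M_r^-$ and $M_{r+1}=M_r\setminus J_r$. No $M_r$ is empty, since (A2) fails. By the first paragraph, each $J_r$ has infinite weight and contains an ascending set $D_r$. Remove the first element from $D_2$ and call it $i_0$. This gives (II). □

Let $H=\mathbb R^2\oplus\ell^2$, with orthonormal basis $f_1,f_2,e_1,e_2,\dots$, and put $H_m=\mathbb R^2\oplus\mathbb Re_m$. For $n\in H$, let $P_n$ be the metric projection onto $\{z:\langle z,n\rangle\ge0\}$. Thus $P_0=I$. The next lemma moves a vector along a sphere by many projections, a device familiar from Hundal [10] and from Kopecká and Müller [12].

**Lemma 3.10.** *Let $y,y'\in H_m$ and $0\ne c\in\mathbb R^2$ satisfy $\|y\|=\|y'\|>0$ and $\langle c,y\rangle\le\langle c,y'\rangle$. Let $\varepsilon>0$. For every finite $K\subset\mathbb N$ of sufficiently large weight, one can choose $T_i=P_{n_i}$, $i\in K$, such that:*

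(i) *the product of the $T^i$, $i\in K$, in the order $\prec$, maps $y$ to within $\varepsilon$ of $y'$;*

(ii) *each $T_i$ fixes $c+te_{m'}$ for all $t\in\mathbb R$ and $m'\ne m$.*

*Proof.* On the sphere of radius $\|y\|$ in $H_m$, take the direction of $c$ as north. Join $y$ to $y'$ by an arc of a parallel, followed by a northward arc of a meridian. Each arc has the form

$$\xi(\theta)=o+v_1\cos\theta+v_2\sin\theta,\qquad0\le\theta\le\varphi\le\pi,$$

where $o,v_1,v_2$ are mutually orthogonal, $\|v_1\|=\|v_2\|$, and $\langle c,\dot\xi(\theta)\rangle\ge0$.

Put $\theta_r=r\varphi/N$ for $0\le r\le N$. For $r\ge1$ and $n=\dot\xi(\theta_r)$, the projection $P_n$ has property (ii), and

$$P_n\xi(\theta_{r-1})=o+\cos(\varphi/N)\,(\xi(\theta_r)-o).$$

This point is within $\pi^2\|y\|/(2N^2)$ of $\xi(\theta_r)$. Errors at most add under nonexpansive mappings. So the resulting $2N$ projections carry $y$ to within $\pi^2\|y\|/N$ of $y'$.

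If $\sigma(K)\ge2N(M+1)$, split $K$ into $2N$ consecutive groups of weight at least $M$, and assign one of these projections to each group, in order. The relaxed factors of a group multiply to $\vartheta I+(1-\vartheta)P_n$, where $\vartheta=\prod(1-\alpha_i)\le e^{-M}$. On the ball of radius $\|y\|$, this differs from $P_n$ by at most $e^{-M}\|y\|$. Choose $N$ large, and then $M$ large. □

We refer to this construction as *moving $y$ to $y'$ while keeping $c$*.

**Theorem 3.11.** *Suppose that $(\prec,\{\alpha_i\})$ is not admissible. Let $X=C=H$, $A=B=0$, $\lambda_k=1$ and $\beta_k=1/2$. Then there are projections $T_i=P_{n_i}$, a vector $g\in H$, and a nonincreasing sequence $\{\gamma_k\}\subset(0,1)$ with $\gamma_k\to0$ and $\sum\gamma_k=\infty$, with the following property. For $F=I-g$, neither Algorithm 2.3 nor Algorithm 2.4, from any starting point, converges strongly to $x^*$.*

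*Proof.* Here $G=I$ and $0\in\mathcal F$, so (H1)–(H3) hold. We construct the $T_i$, integers $k_m$ with $k_{m+1}>k_m+m$, and vectors $q_m$ such that

$$q_m\rightharpoonup g\notin\mathcal F,\qquad\|V_kq_m-q_m\|\le m^{-2}\quad\text{for }k_m\le k\le k_m+m.\tag{3.10}$$

*Step 1: the stages.* Take $i_0$ and the sets given by Lemma 3.9. The mapping $T_{i_0}$ is specified below. Put $l_0=i_0$ and $T_i=I$ for $i<i_0$.

At the start of stage $m\ge1$, the $T_i$ with $i\le l_{m-1}$ are defined. We make finitely many moves in $H_m$, with total error at most $m^{-2}$. Each move uses a finite set $K$ of indices larger than $l_{m-1}$, taken from one of the sets of Lemma 3.9. By taking $K$ far enough along that set, we arrange the following:

* in an ascending set, the new factors act after the factors of all earlier moves made in that set;
* in a descending set, they act before those factors.

Let $k_m$ be the numerically largest index used, put $l_m=k_m+m$, and set $T_i=I$ for all $i\le l_m$ not yet treated. Then $V_k=V_{k_m}$ for $k_m\le k\le l_m$.

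The sets of Lemma 3.9 do not interlace, so the factors of a move are separated only by identities. We shall check that the exact moves of stage $m$ form a loop based at $q_m$, and that every older factor fixes the vertex of this loop at which it acts. Nonexpansiveness then gives the estimate in (3.10).

*Step 2: alternative (I).* Put $p=f_1+f_2$ and $p_m=f_1+e_m$.

In $D$, move $p$ to $p_m$ while keeping $f_1$. The older factors in $D$ act afterwards, and they fix $p_m$.

In $D'$, move $p_m$ to $p$. If $D'$ is ascending, keep $f_1$. Its older factors then act beforehand, and they fix $p_m$. If $D'$ is descending, keep $p$, which is allowed because $\langle p,p_m\rangle=1<2=\langle p,p\rangle$. Its older factors then act afterwards, and they fix $p$.

If $D\prec\{i_0\}\prec D'$, take $q_m=g=p$ and $T_{i_0}=P_{-f_2}$. This projection fixes $p_m$ but not $g$. If $D'\prec\{i_0\}\prec D$, take $q_m=p_m$, $g=f_1$ and $T_{i_0}=P_{f_2-f_1}$. This projection fixes $p$ but not $g$. In both cases (3.10) holds.

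*Step 3: alternative (II).* Let $U$ be the rotation of $\mathbb R^2$ with $Uf_1=f_2$. Define a spiral by

$$c_1=f_1,\qquad c_{r+1}=c_r+\tfrac1rUc_r .$$

Then $\langle c_r,c_{r+1}\rangle=\|c_r\|^2$. Since $\prod(1+r^{-2})<\infty$, there is $R$ with $\|c_r\|<R$ for all $r$. The argument of $c_r$ increases to infinity in steps $\arctan(1/r)\le\pi/4$. Hence, for each $v\in\mathbb R^2$, we have $\langle c_r,v\rangle\ge0$ for infinitely many $r$. Put

$$p_{r,m}=c_r+\sqrt{R^2-\|c_r\|^2}\;e_m .$$

Let $N_1=2$. Given $N_m$, choose $s_m\ge N_m$ with $\langle c_{s_m},c_1-c_{N_m}\rangle\ge0$, and put $N_{m+1}=s_m+1$. Stage $m$ consists of the following moves, all allowed by Lemma 3.10:

* in $D_r$, for each $r<N_m$, move $p_{r,m}$ to $p_{r+1,m}$ while keeping $c_r$;
* in $D_{s_m}$, move $p_{N_m,m}$ to $p_{1,m}$ while keeping $c_{s_m}$.

Every earlier move was made in some $D_r$ with $r<N_m$, and it kept $c_r$. Its factors act before the new factors in $D_r$, and they fix $p_{r,m}$.

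Take $q_m=p_{1,m}$, $g=f_1$ and $T_{i_0}=P_{f_2-f_1}$. Since $c_2=f_1+f_2$, this projection fixes $p_{2,m}$ but not $g$. Again (3.10) holds.

*Step 4: failure of convergence.* Put $\gamma_k=1/2$ for $k\le l_0$, and $\gamma_k=1/(m+1)$ for $l_{m-1}<k\le l_m$. Then $a_k=\gamma_k\to0$ and $\sum_{k=k_m}^{l_m}a_k=1$ for every $m$.

Suppose that the explicit sequence converges to $x^*$, and put $d=\|x^*-g\|^2>0$. For $k_m\le k\le l_m$, (2.3) gives

$$x_{k+1}-q_m=\big[(1-b_k)(x_k-q_m)+b_k(V_kx_k-V_kq_m)\big]+b_k(V_kq_m-q_m)-a_k(x_k-g).$$

The bracket has norm at most $\|x_k-q_m\|$. By (2.1) and (3.10),

$$\|x_{k+1}-q_m\|^2\le\|x_k-q_m\|^2+O(m^{-2})-2a_k\langle x_k-g,x_{k+1}-q_m\rangle .\tag{3.11}$$

As $m\to\infty$, the last inner product tends to $d$, uniformly in these $k$. Summing (3.11) yields

$$\|x_{l_m+1}-q_m\|^2-\|x_{k_m}-q_m\|^2\le-2d+o(1).$$

The left side tends to zero, which is a contradiction.

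For the implicit sequence, (3.11) holds with $x_k$ in place of $x_{k+1}$. Convergence to $x^*$ would give $0\le O(m^{-2})-2(d+o(1))/(m+1)$, which is false for large $m$. □

**Corollary 3.12.** *For a linear order $\prec$ on $\mathbb N$ and weights $\alpha_i\in(0,1)$, the following are equivalent.*

(i) *The pair $(\prec,\{\alpha_i\})$ is admissible.*

(ii) *Algorithm 2.3 converges strongly to $x^*$ whenever (H1)–(H3), (R), (C1) and (C2) hold and $a_k\to0$.*

(iii) *Algorithm 2.4 converges strongly to $x^*$ under the same assumptions.*

*If $\inf_i\alpha_i>0$, these statements hold exactly for the order types*

$$\omega\cdot n+m,\qquad m+\omega^*,\qquad\omega+\omega^*\qquad(n\ge1,\ m\ge0\text{ integers}),$$

*where $\omega$ is the usual order of $\mathbb N$ and $\omega^*$ is its reverse.*

*Proof.* The equivalence follows from Theorems 3.6, 3.7 and 3.11. If $\inf_i\alpha_i>0$, the sets of finite weight are the finite sets. Then (A1) describes the types $\omega+m$, $m+\omega^*$ and $\omega+\omega^*$, while (A2) describes the infinite ordinals below $\omega^2$. □

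**Remark 3.13.** Condition (R) is used only through (3.1). We do not know whether it can be omitted for admissible pairs with nonsummable weights. The step sizes in Theorem 3.11 depend on the order and the weights, so that theorem does not rule out convergence for a particular prescribed step sequence.
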